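# BAYESIAN GROUP DECISIONS: HARDNESS FOR EVERY REGULAR NON-GAUSSIAN SIGNAL LAW

Claude

*Autonomous unpublished manuscript*

Agents on a directed network receive i.i.d. private signals about a binary state and then repeatedly announce their Bayesian beliefs. Their calculations are known to be easy when log-likelihood ratios are Gaussian, and to be $\mathcal{NP}$-hard for signal distributions built for the purpose. We prove that, among regular signal laws, the Gaussian case is the only easy one, unless $\mathcal P=\mathcal{NP}$. Regular laws include all informative finite signals that never rule out a state, and all log-likelihood ratios with bounded, piecewise continuous densities in both states. For each fixed regular non-Gaussian law it is $\mathcal{NP}$-hard, in the worst case over networks and histories, to tell whether a belief at time three is exponentially close to zero or exponentially close to one.

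The result covers non-Gaussian log-concave laws, although for these, under growth and computability conditions, beliefs at time two can be approximated efficiently. The proof rests on a characterization of the Gaussian law by the linearity of Bayesian updating. We also show that for the finite signals above, hardness persists on networks of bounded degree when time may grow with the network. If agents announce votes in place of beliefs, then even Gaussian signals are hard.

## 1. INTRODUCTION

A rational member of a group who hears the opinions of others must work out what evidence lies behind them and how much of it she has already counted. This view of group discussion goes back to Aumann (1976) and Geanakoplos and Polemarchakis (1982), and Gale and Kariv (2003) brought it to networks. Whether agents can carry out the required calculations depends on two things: who listens to whom, and how the private evidence is distributed.

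Most efficient algorithms restrict the network. There are algorithms for complete graphs (Mossel and Tamuz (2013)), for trees (Kanoria and Tamuz (2013)), and for the transitive and transparent structures of Jadbabaie, Mossel and Rahimian (2017). One restriction on the signals is known to work on every network. With Gaussian signals and revealed beliefs, Bayesian updating reduces to linear algebra (DeMarzo et al. (2003); Mossel and Tamuz (2010); Mossel et al. (2016)).

On the negative side, Jadbabaie et al. (2017) proved that computing revealed beliefs is $\mathcal{NP}$-hard, and Hązła et al. (2021) extended this to approximation. Hązła et al. (2019) proved $\#\mathcal P$-hardness for revealed beliefs using a family of at most ten signal distributions, and PSPACE-hardness for votes using at most fifty. In all of these reductions the distributions are chosen to fit the construction, and different agents receive different kinds of signals. They do not tell a modeler whether the distribution in her own model is tractable. In particular, they leave room for a large class of well-behaved distributions around the Gaussian one.

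In this paper we fix a signal law, give it to every agent, and determine the complexity of the resulting problem. Section 2 describes the two-state model and the regularity condition that we place on the law. Section 3 records the Gaussian algorithm. It also shows that log-concave laws, under growth and computability conditions, allow beliefs at time two to be approximated efficiently. Our main result, in Section 4, is that every regular non-Gaussian law makes beliefs at time three $\mathcal{NP}$-hard to approximate. Thus, if $\mathcal P\ne\mathcal{NP}$, a regular law is tractable on all networks at a fixed time $t\geq3$ if and only if it is Gaussian. For laws with densities, the hardness holds throughout a ball of histories of fixed radius, so it does not depend on numerical coincidences or on high precision.

Log-concave laws are the main obstacle. Up to time two an agent sees only sums of log-likelihood ratios, so in each state her posterior over the signals is log-concave. The discrete choices needed for a reduction must therefore be created by the reasoning of other agents. An agent who hears a vector $u$ of overlapping sums announces some function $\Phi(u)$. We prove that, unless the law is Gaussian, $\Phi$ is nonlinear for some pattern of overlaps. If she hears two independent copies of the pattern, she announces $\Phi(u)+\Phi(u')$. A listener who also knows $u+u'$ can then learn that $u$ and $u'$ differ without learning which is which. We refine this ambiguity into a fair coin hidden from the listener, and use such coins to encode independent sets.

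Section 5 gives two complements. Jadbabaie et al. (2017) suggested that hardness might require either large neighborhoods or a growing variety of signals. We show that neither is required when time may grow with the network: every finitely supported law is hard on networks of bounded degree. We also show that the Gaussian exception disappears when agents announce votes. Section 6 discusses the scope of the results, and the appendices contain the reductions.

Hardness of Bayesian inference is familiar when the probability model is part of the input or is designed by the reduction (Cooper (1990); Dagum and Luby (1993); Gupta et al. (2024); Liu (2026)). Here only the network and the history can be chosen. Several of our tools are borrowed. Starting from a gap problem on graphs, and centering the final belief with auxiliary agents, both follow Hązła et al. (2021). Representing a bit by two complementary signals follows Hązła et al. (2019). Repeating constraints or vertices until optimal configurations dominate is standard in approximate counting (Sinclair (1993)). The functional equation in Subsection 4.3 is in the tradition of Kotlarski (1967) and of the Darmois–Skitovich theorem (see Kagan et al. (1973)).

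## 2. BELIEF EXCHANGE WITH A FIXED SIGNAL LAW

### 2.1. *The Bayesian Model*

The state $\theta\in\{0,1\}$ has a uniform prior. The agents are the vertices of a directed graph $\mathcal G$, their number is $|\mathcal G|$, and agent $i$ watches a set $\mathcal N_i$ of other agents. Given $\theta$, the private signals are i.i.d. Throughout, we assume that their distributions in the two states are distinct and mutually absolutely continuous. The model is common knowledge.

A signal matters only through its log-likelihood ratio $\lambda_i$. Let $Q_\theta$ be the distribution of $\lambda_i$ in state $\theta$, so that $dQ_1=e^x\,dQ_0$. We call $Q=Q_0$ the *signal law*. Since $\int e^x\,dQ=1$, it gives positive mass to both $(-\infty,0)$ and $(0,\infty)$. The Gaussian signal laws are $N(-v/2,v)$ with $v>0$. They arise when each agent sees $\theta$ plus Gaussian noise.

At time $t=0,1,2,\ldots$, agent $i$ has the history
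$$h_{i,t}=(\lambda_i;\ \phi_{j,\tau}: j\in\mathcal N_i,\ \tau<t).$$
She forms the belief $\mu_{i,t}=\mathbb P(\theta=1\mid h_{i,t})$ and announces its log-odds $\phi_{i,t}=\log(\mu_{i,t}/(1-\mu_{i,t}))$.

We use two elementary facts without further comment. Log-likelihood ratios of conditionally independent observations add. If one observation is a function of a second, and determines the log-likelihood ratio of the second, then the two have the same log-likelihood ratio. In particular, the sum of $\lambda_j$ over any set of agents is its own log-likelihood ratio.

**DEFINITION 1 (Regular laws)** *A signal law is regular if it is of one of the following types.*

*(A) It has a positive atom and a negative atom.*

*(B) Both $Q_0$ and $Q_1$ have densities in $L^p$ for some $p>1$, and these densities are positive on some interval.*

Type (A) includes all signals with finitely or countably many values. Type (B) includes all log-concave densities, and all laws with bounded, piecewise continuous densities in both states.

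### 2.2. *The Computational Problem*

The law $Q$ and the time $t$ are fixed in the following problem.

**PROBLEM 1 (GROUP-DECISION$(Q,t)$)** *Given $\mathcal G$, an agent $i$ and her history $h_{i,t}$, find a number within $1/3$ of $\mu_{i,t}$.*

For type (B), an algorithm may request any entry of the history to accuracy $2^{-l}$ at cost $l$. It need only be correct for almost every history. For type (A), we allow any exact encoding into which a sum of atoms can be converted in polynomial time. For finite signals with rational probabilities, writing beliefs as fractions is such an encoding.

**DEFINITION 2 (Hard beliefs)** *Beliefs are hard if there are a constant $c>0$ and a polynomial-time map from the instances of an $\mathcal{NP}$-hard promise problem to tuples $(\mathcal G,i,t,h)$ such that, at the history $h$,*
$$\mu_{i,t}\ge 1-e^{-c|\mathcal G|}\ \text{ for one answer},\qquad \mu_{i,t}\le e^{-c|\mathcal G|}\ \text{ for the other}.$$
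*For type (A), we require that $h$ have positive probability. For type (B), we require that $h$ be rational and that all its neighborhoods have positive probability. We also require that the inequalities hold for almost every history within a fixed distance of $h$ in the supremum norm.*

The networks produced by our reductions will be large enough that $e^{-c|\mathcal G|}<1/10$. Hardness at time $t$ then excludes a polynomial-time algorithm for Problem 1, unless $\mathcal P=\mathcal{NP}$. This is immediate for type (A). For type (B), run the algorithm and answer its requests with the entries of $h$. These finitely many answers are also valid for all histories near $h$, which form a set of positive probability. The output must therefore be correct for some history that satisfies the displayed inequality.

## 3. TRACTABLE CASES

The first proposition is the two-state form of the algorithm of Mossel and Tamuz (2010) and Mossel et al. (2016), whose state is real-valued.

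**PROPOSITION 1 (Gaussian signals)** *If $Q$ is Gaussian, then GROUP-DECISION$(Q,t)$ can be solved in polynomial time for every fixed $t$.*

PROOF: The vector $\lambda$ is normal with mean $(\theta-\frac12)v\mathbf 1$ and covariance $vI$. If $\Pi$ is an orthogonal projection, the log-likelihood ratio of $\Pi\lambda$ is $\langle\Pi\mathbf 1,\lambda\rangle$. By induction, $\phi_{i,t}=\langle w_{i,t},\lambda\rangle$, where $w_{i,t}$ is the projection of $\mathbf 1$ onto the span of the unit vector $e_i$ and the vectors $w_{j,\tau}$ with $j\in\mathcal N_i$ and $\tau<t$. A fixed number of rounds of rational linear algebra therefore expresses $\phi_{i,t}$ as a linear combination of the entries of $h_{i,t}$, with coefficients of polynomial length. *Q.E.D.*

At time two a much larger class of laws is tractable. We use the following result of Applegate and Kannan (1991). Suppose that $F$ is log-concave on a cube of side $s$ in $\mathbb R^d$, that $\log F$ is $\Lambda$-Lipschitz there, and that $F$ can be evaluated efficiently. Then a randomized algorithm approximates the integral of $F$ over the cube within a factor $1\pm\varepsilon$, with high probability, in time polynomial in $d$, $s\Lambda$ and $1/\varepsilon$.

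**PROPOSITION 2 (Log-concave signals at time two)** *Suppose that $Q$ has density $e^{-V}$, where $V:\mathbb R\to\mathbb R$ is convex, grows at most polynomially, and is computable in polynomial time. Then a randomized algorithm approximates $\phi_{i,2}$ within $\varepsilon$, with high probability, in time polynomial in $|\mathcal G|$, $1/\varepsilon$ and $\max_j|\lambda_j|$.*

PROOF: Announcements at times zero and one are sums of log-likelihood ratios. The history therefore specifies an affine subspace $E$ containing $\lambda$, and
$$\phi_{i,2}=\log\frac{I_1}{I_0},\qquad I_\theta=\int_E\exp\sum_j\big(\theta x_j-V(x_j)\big)\,dx .$$
Both integrands are log-concave. Compute the point $x^*$ of least norm in $E$, which satisfies $\|x^*\|\le\|\lambda\|$. On the unit ball of $E$ about $x^*$, the exponent is polynomially bounded. Convexity and integrability give $V(x)-\theta x\ge c|x|-c'$ for some constants $c>0$ and $c'$. Hence all but an $\varepsilon/10$ fraction of each integral comes from a cube in $E$ of polynomial side about $x^*$. On this cube the exponent has a polynomial Lipschitz constant, so the cited algorithm applies. *Q.E.D.*

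**EXAMPLE 1 (Uniform private beliefs)** If private beliefs are uniformly distributed on $(0,1)$, then $Q$ has density $2e^x/(1+e^x)^3$. Proposition 2 applies to this law. By the next theorem, its beliefs are hard one round later.

## 4. HARDNESS FOR NON-GAUSSIAN SIGNALS

**THEOREM 1 (Hardness of regular non-Gaussian laws)** *Let $Q$ be a regular signal law that is not Gaussian. Then beliefs are hard at every fixed time $t\ge3$. They are hard already at time two if $Q$ is of type (A), or if $Q_0$ and $Q_1$ have continuous densities that vanish at infinity and are not log-concave.*

Together with Proposition 1, this gives the classification.

**COROLLARY 1 (Dichotomy)** *Assume $\mathcal P\neq\mathcal{NP}$. For a regular signal law $Q$ and a fixed $t\ge3$, GROUP-DECISION$(Q,t)$ can be solved in polynomial time if and only if $Q$ is Gaussian.*

After describing our networks in Subsection 4.1, we show in Subsection 4.2 that a failure of log-concavity can be refined into a hidden coin. Subsections 4.3 and 4.4 produce such a failure from any non-Gaussian log-concave law. The passage from coins to hardness is in Appendix A.

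### 4.1. *Layered Networks*

Our networks have four kinds of agents, all with signal law $Q$.

- A *source* watches nobody. The *value* of a set of sources is the sum of their log-likelihood ratios.
- An *adder* watches a set of sources.
- An *analyst* watches a set of adders whom nobody else watches.
- The *observer*, agent $i$, watches all analysts and all remaining adders.

An adder announces her own log-likelihood ratio at time zero, and adds the value of her sources at time one. An analyst announces her own log-likelihood ratio at time zero, and adds those of her adders at time one. At time two she adds the log-likelihood ratio of the vector of values reported by her adders. Neither kind of agent changes her announcement afterwards.

For an adder or analyst watched by the observer, call the last of these increments a *reading*. Call the earlier terms, together with $\lambda_i$, *overheads*. For $t\ge3$, the observer's history and the list of readings and overheads determine each other by differences and partial sums. Readings depend only on the sources. Overheads are sums of log-likelihood ratios over disjoint sets of other agents. Hence
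$$\phi_{i,t}=\text{sum of the overheads}+\text{log-likelihood ratio of the readings}.\tag{4.1}$$
If there are no analysts, this holds already at $t=2$.

We group sources into *blocks* of $N$ that are always watched together. For type (B), Young's inequality shows that a high enough convolution power of $Q_\theta$ has a bounded density. Convolving that density with itself gives a continuous function vanishing at infinity. We can thus fix $N$ so that the value of a block has density
$$e^{\theta x}f(x)\quad\text{in state }\theta,$$
and this density is continuous and vanishes at infinity for both $\theta$. We take $N=1$ when possible. A union of $M$ blocks has the same properties, with $f^{*M}$ in place of $f$.

For type (A), take $N=1$ and $f(x)=Q(\{x\})$, and give $\mathbb R$ the discrete topology and counting measure. Then integrals are sums, all functions are continuous, compact sets are finite, and $e^{\theta x}f(x)$ again vanishes at infinity. A non-atomic part of $Q$ causes no difficulty. For this type we use no analysts, and every source enters some reading. So, with probability one, if the readings take prescribed values then every source is at an atom. With these conventions the arguments of Subsection 4.2 and Appendix A cover both types.

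A *module* is a self-contained collection of sources, adders and analysts, and we write $H$ for its vector of readings. A *terminal* is the value of a designated set of its sources. Disjoint modules are independent given $\theta$. We connect them by new adders, each of whom reads a sum of terminals with disjoint sources.

### 4.2. *Hidden Coins*

**DEFINITION 3 (Bent modules)** *A module with a terminal $Y$ is bent if the following two conditions hold.*

*(i) In state $\theta$, the pair $(H,Y)$ has density $e^{\theta(\ell(h)+\kappa y)}p(h,y)$, where $p$ is bounded and continuous, $\ell$ is linear, and $\kappa$ is a constant.*

*(ii) For some $h^*$, the function $w(y)=p(h^*,y)$ vanishes at infinity and satisfies $w(m-s)w(m+s)>w(m)^2$ for some $m$ and $s$.*

A single block with no readings satisfies (i). It is bent exactly when $f$ violates the midpoint inequality for log-concavity.

**DEFINITION 4 (Hidden coin)** *The law $Q$ hides a coin if there are numbers $a\neq b$ and a convolution power $g=f^{*M}$, with $g(a),g(b)>0$, that have the following property. For every $\varepsilon>0$ and all disjoint neighborhoods $O_a$ of $a$ and $O_b$ of $b$, there are a module with terminals $Y,\bar Y$ and a nominal value of its readings such that:*

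*(i) $Y+\bar Y$ is a reading, with nominal value $a+b$;*

*(ii) near the nominal value, $H$ has positive density and a linear log-likelihood ratio;*

*(iii) for $h$ near the nominal value, the distribution of $Y$ given $H=h$ is the same in both states, and gives mass at least $\frac12-\varepsilon$ to each of $O_a$ and $O_b$.*

**LEMMA 1 (From a bend to a coin)** *If a single block is bent, or if $Q$ is of type (B) and some module is bent, then $Q$ hides a coin. The construction uses analysts only if the bent module does.*

PROOF: We first build from $w$ a symmetric function with exactly two maximizers. The function
$$F_1(y)=w(m+y)w(m-y)$$
is even and continuous, vanishes at infinity, and has $F_1(s)>F_1(0)$. Its set of maximizers $W_1$ is therefore nonempty, compact and symmetric, and does not contain zero. Let $y_-$ and $y_+$ be the least and greatest positive elements of $W_1$, and put
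$$d=y_+-y_-,\qquad F_2(y)=F_1(y)F_1(y-d).$$
The set $W_2=W_1\cap(W_1+d)$ contains $-y_-$ and $y_+$. Being nonempty, it is the set of maximizers of $F_2$. Every point of $W_2$ is at least $-y_++d=-y_-$, so it either equals $-y_-$ or is at least $y_-$. Thus $W_2$ has a smallest element $a$ and a second smallest element $b$. The function
$$F(y)=F_2(y)F_2(a+b-y)$$
is invariant under $y\mapsto a+b-y$, and its set of maximizers is $W_2\cap(a+b-W_2)=\{a,b\}$. It is a product of four factors of the form $w(c+y)$ and four of the form $w(c-y)$, for various constants $c$.

These properties survive a translation of $F$, $a$ and $b$, and we use one to obtain $g(a),g(b)>0$. If the bent module is a block, then $F$ has a factor $f(c+y)$ that is positive at both maximizers, so we can take $g=f$. Otherwise $Q$ is of type (B), and we choose $M$ so that $g=f^{*M}$ is positive on an interval longer than $b-a$.

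Now let $Y$ and $\bar Y$ be the values of two disjoint unions of $M$ blocks. Read $S=Y+\bar Y$, with nominal value $a+b$. For each of the eight factors of $F$, take $R$ fresh copies of the bent module. A copy has readings $H'$, with nominal value $h^*$, and a terminal $Y'$. Connect it as follows.

- For a factor $w(c-y)$, read $Y+Y'$, with nominal value $c$.
- For a factor $w(c+y)$, read $\bar Y+Y'$, with nominal value $a+b+c$.

The readings and $Y=y$ determine $\bar Y$ and every $Y'$ by a measure-preserving linear substitution. In state zero, the joint density of the readings and $Y$ is therefore
$$g(y)\,g(S-y)\prod p(H',Y'),\tag{4.2}$$
with the product taken over all copies. In state one it is multiplied by
$$\exp\Big(S+\sum\ell(H')+\kappa\sum Y'\Big).$$
Half of the terminals $Y'$ contain $y$ with coefficient $1$, and half with coefficient $-1$. The exponent is thus a linear function of the readings alone. It follows that the readings have a linear log-likelihood ratio and that the conditional distribution of $Y$ does not depend on $\theta$.

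At the nominal readings, (4.2) equals $g(y)g(a+b-y)F(y)^R$. Shrink $O_a$ and $O_b$ to open sets that are mirror images under $y\mapsto a+b-y$. They then have equal mass. Outside their union, the supremum of $F$ is smaller than its maximum. Also, $g(y)g(a+b-y)$ is integrable, and is positive near $a$ and $b$. So the normalized mass of each set tends to $1/2$ as $R\to\infty$. Fix $R$ for which it exceeds $\frac12-\varepsilon$.

Finally, (4.2) is continuous in the readings and bounded by a constant times $g(y)$. By dominated convergence, its integrals over $O_a$, $O_b$ and $\mathbb R$ are continuous in the readings. The required properties therefore hold near the nominal value. *Q.E.D.*

In Appendix A we prove that this is enough.

**PROPOSITION 3 (From a coin to hardness)** *If a regular law hides a coin, then beliefs are hard at every fixed time $t\geq3$. If the coin modules have no analysts, beliefs are also hard at time two.*

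### 4.3. *Linear Updating Characterizes the Gaussian Law*

In this subsection and the next, $Q$ is of type (B) and $f$ is log-concave. For $k\ge2$, a *$k$-star* consists of $k+1$ blocks, with values $X_0,\ldots,X_k$, and the vector of overlapping sums
$$U=(X_0+X_1,\ldots,X_0+X_k).$$
For $k=2$, this is the pattern in the nontransparent network of Jadbabaie et al. (2017, Example 1).

Let $f_\theta(x)=e^{\theta x}f(x)$. In state $\theta$, the vector $U$ has the bounded continuous density
$$\rho_\theta(u)=\int f_\theta(x)\prod_{j=1}^k f_\theta(u_j-x)\,dx.$$
The set $J=\{f>0\}$ is an open interval. Both densities $\rho_\theta$ are positive exactly on a linear image of $J^{k+1}$, which is an open convex set $D_k$. On this set the log-likelihood ratio of $U$ is the continuous symmetric function
$$\Phi_k=\log(\rho_1/\rho_0).$$

**LEMMA 2 (Characterization of the Gaussian law)** *If $\Phi_k$ is affine on $D_k$ for every $k\ge2$, then $Q$ is Gaussian.*

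PROOF: Fix $k$. By symmetry, $\Phi_k(u)=c+\beta\sum_j u_j$, so $\rho_1(u)=e^{c+\beta\sum_j u_j}\rho_0(u)$. Note that $\sum_jU_j=kX_0+X_1+\cdots+X_k$. Integrating the identity shows that $e^{\beta x}f(x)$ and $e^{k\beta x}f(x)$ are integrable.

Write $f^{[s]}$ for the probability density proportional to $e^{sx}f(x)$. The identity says that two choices of independent block values give $U$ the same distribution. In the first, all of them have density $f^{[1]}$. In the second, $X_0$ has density $f^{[k\beta]}$ and the others have density $f^{[\beta]}$.

These three densities are log-concave, so their cumulant generating functions $\Lambda_s$ are finite near zero. Put $A=\Lambda_1-\Lambda_\beta$ and $B=\Lambda_1-\Lambda_{k\beta}$. Comparing the two expressions for the cumulant generating function of $(U_1,U_2)$ gives
$$A(p)+A(q)+B(p+q)=0$$
for small $p$ and $q$. Setting $q=0$ gives $B=-A$. Thus $A$ is continuous and additive near zero, and $A(p)=\tau p$ for some $\tau$. A moment generating function that is finite near zero determines the distribution, so
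$$f^{[1]}(x)=f^{[\beta]}(x-\tau)=f^{[k\beta]}(x+\tau).$$

If $\tau=0$, then $\beta=1=k\beta$, which is impossible. Hence $J$ is invariant under a nonzero translation, and $J=\mathbb R$. For $\psi=\log f$, the two equalities become
$$\psi(x+\tau)-\psi(x)=-(1-\beta)x+\text{const},\qquad \psi(x+\tau)-\psi(x)=(1-k\beta)x+\text{const}.$$
They force $\beta=2/(k+1)$. We have shown that for every $k\ge2$ there is a $\tau_k\ne0$ with
$$\psi(x+\tau_k)-\psi(x)=-\frac{k-1}{k+1}\,x+\text{const}.\tag{4.3}$$

Take the mixed second difference of $\psi$ with steps $\tau_k$ and $\tau_l$, in both orders. By (4.3), this gives $\frac{k-1}{k+1}\tau_l=\frac{l-1}{l+1}\tau_k$. So $\tau_k=v\frac{k-1}{k+1}$ for a single constant $v\neq0$.

Put $\chi(x)=\psi(x)+x^2/(2v)$. By (4.3), the difference $\chi(x+\tau_k)-\chi(x)$ does not depend on $x$. For any $s$, the continuous function $x\mapsto\chi(x+s)-\chi(x)$ therefore has every $\tau_k$ as a period. The $\tau_k$ are distinct and converge, so it has arbitrarily small periods and is constant. It follows that $\chi$ is affine and $f$ is Gaussian.

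The $N$-th power of the characteristic function of $Q$ is then a Gaussian characteristic function. By continuity, $Q$ is Gaussian. *Q.E.D.*

**REMARK 1 (No single star suffices)** Multiply a Gaussian density of variance $v$ by a smooth nonconstant function of period $v(k-1)/(k+1)$ that is close to one in the $C^2$ norm. After normalization and translation, the result is a log-concave signal law that satisfies the translation identities in the proof for this $k$. Its $\Phi_k$ is affine although it is not Gaussian. The size of the star must therefore depend on the law.

### 4.4. *Bending a Log-Concave Law*

**LEMMA 3 (An analyst creates a bend)** *If $\Phi_k$ is not affine for some $k$, then there is a bent module.*

PROOF: Write $\Phi=\Phi_k$ and $D=D_k$. Suppose that all symmetric second differences of $\Phi$ within $D$ vanish in the directions $e_1$ and $e_1+e_2$. By symmetry, they vanish in all directions $e_j$ and $e_j+e_l$. Then all second distributional derivatives of $\Phi$ vanish on the connected set $D$, so $\Phi$ is affine. Hence there are $d\in\{e_1,e_1+e_2\}$, a point $u^*$ and a number $s$, with $u^*\pm sd\in D$, such that the even function
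$$\Psi(y)=\Phi(u^*+yd)+\Phi(u^*-yd)$$
has $\delta:=\Psi(s)-\Psi(0)\neq0$.

Take two disjoint $k$-stars $U,U'$ and further blocks with values $Z$ and $\bar Z_r,Z'_r$ for $r=1,\ldots,R$. The module has three groups of readings.

1. An analyst watches $2k+1$ adders, who report the coordinates of $U$ and $U'$ and the value $Z$. Her reading is $T=\Phi(U)+\Phi(U')+Z$.
2. Adders read $U_1+U_1'$, and also $U_j$ and $U_j'$ for each $j$ with $d_j=0$. If $d=e_1+e_2$, two more adders read $U_2+U_1'$ and $U_1+U_2'$.
3. Adders read $C_r=Z+\bar Z_r$ and $C_r'=\bar Z_r+Z_r'$ for each $r$.

The terminal is $Y=U_1$. Together with the $2k-1$ readings of the second group, it determines $(U,U')=(u,u')$ by a measure-preserving linear substitution. The remaining variables are then determined by successive translations:
$$Z=z:=T-\Phi(u)-\Phi(u'),\qquad \bar Z_r=C_r-z,\qquad Z_r'=C_r'-C_r+z.$$
By Fubini's theorem, the joint density of the readings and the terminal in state zero is
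$$p=\rho_0(u)\rho_0(u')\,f(z)\prod_{r=1}^R f(C_r-z)f(C_r'-C_r+z)$$
when $u,u'\in D$, and zero otherwise. This function is bounded. It is continuous even at the boundary of $D\times D$, because $\rho_0(u)\rho_0(u')$ tends to zero there and the other factors are bounded. In state one the density is multiplied by
$$\exp\Big(\Phi(u)+\Phi(u')+z+\sum_rC_r'\Big)=\exp\Big(T+\sum_r C_r'\Big).$$
This proves condition (i) of Definition 3, with $\kappa=0$.

We now choose $h^*$. Give the readings of the second group the values they take at $U=U'=u^*$. Then $Y=u_1^*+y$ forces $U=u^*+yd$ and $U'=u^*-yd$. Choose $c$ so that $f(z)f(c-z)$ is not identically zero. Its set of maximizers is compact, so it has a maximizer $z_0$ such that $z_0+\delta$ is not a maximizer. Set $C_r=C_r'=c$ for all $r$, and $T=z_0+\Psi(s)$. Then
$$w(u_1^*+y)=\rho_0(u^*+yd)\,\rho_0(u^*-yd)\;G\big(z_0+\Psi(s)-\Psi(y)\big),$$
where $G(z)=f(z)\,[f(z)f(c-z)]^R$, and where $w$ is zero unless both of $u^*\pm yd$ lie in $D$.

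This expression is even in $y$. It vanishes at infinity, since $\rho_0(u)\le(\sup f)^{k-1}(f*f)(u_1)$. The argument of $G$ is $z_0$ at $y=\pm s$ and $z_0+\delta$ at $y=0$. As $R\to\infty$, the ratio $G(z_0+\delta)/G(z_0)$ tends to zero. For large $R$ we thus have $w(u_1^*\pm s)>w(u_1^*)$, which proves condition (ii). *Q.E.D.*

PROOF OF THEOREM 1: Suppose that $f(m-s)f(m+s)>f(m)^2$ for some $m$ and $s$. Then a single block is bent, and Lemma 1 and Proposition 3 give hardness at every fixed $t\ge2$.

This always happens for type (A). Otherwise, all dyadic points between two atoms would have mass at least the smaller of the two masses, which is impossible. For type (B) it happens whenever $f$ is not log-concave, because $f$ is continuous. This proves the assertions about time two.

In the remaining case, $Q$ is of type (B) and $f$ is log-concave. Since $Q$ is not Gaussian, Lemma 2 gives a $k$ for which $\Phi_k$ is not affine. Lemma 3 gives a bent module, Lemma 1 gives a coin, and Proposition 3 gives hardness at every fixed $t\ge3$. *Q.E.D.*

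## 5. BOUNDED NEIGHBORHOODS AND THE CASE OF VOTES

The observer in Theorem 1 has many neighbors. Jadbabaie et al. (2017, Appendix G) compute the time-two belief efficiently in a two-layer network when the observer has boundedly many neighbors and the informative signals are binary and i.i.d. This tractability does not extend to longer discussions.

**THEOREM 2 (Bounded neighborhoods)** *For every finitely supported signal law there is a constant $d$ such that beliefs are hard, at times $t=O(|\mathcal G|)$, on networks in which every agent watches at most $d$ others and is watched by at most $d$ others.*

Some growth of $t$ is necessary here, since at a fixed time only boundedly many signals can affect a belief. The proof, in Appendix B, lets each neighbor of the observer deliver many sums, one per round. Each neighbor is the root of a tree and performs only additions. The observer's difficulty comes from the leaves that the trees share.

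Next, suppose that each agent announces only a *vote*, equal to one if her belief exceeds $1/2$ and zero otherwise. In this model no regularity assumption is needed, and there is no exceptional law.

**THEOREM 3 (Votes)** *Fix any signal law. There are a constant $c>0$ and a polynomial-time map from the instances of an $\mathcal{NP}$-hard promise problem to a network $\mathcal G$, an agent $i$, and a positive-probability record of her neighbors' votes at times zero and one, such that $\mu_{i,2}\ge1-e^{-c|\mathcal G|}$ for one answer and $\mu_{i,2}\le e^{-c|\mathcal G|}$ for the other. This holds for all values of $\lambda_i$ in any bounded set fixed in advance.*

The proof is in Appendix C. The tractability of the Gaussian model therefore depends on beliefs being revealed, as well as on the signal law.

## 6. DISCUSSION AND OPEN PROBLEMS

In the two-state model, no other regular signal law can take the place of the Gaussian as a basis for efficient Bayesian updating on all networks, unless $\mathcal P=\mathcal{NP}$. Smoothness, log-concavity and closeness to a Gaussian all fail to prevent hardness at time three. The constants in the reduction do depend on the law, and we give no bound on how they grow as the law approaches a Gaussian.

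Our lower bounds concern worst-case directed networks and histories, and the hard histories are exponentially unlikely. In the networks of Theorem 1 the observer sees linearly many signals directly, so on a typical history she is almost sure of the true state.

Several questions remain. Definition 1 omits singular continuous laws and some mixed laws, such as those with a single atom. Theorem 2 is proved only for finitely supported laws, and we do not treat more than two states. It would also be interesting to know whether every regular non-Gaussian law makes beliefs PSPACE-hard when time is part of the input. That would match the level that Hązła et al. (2019) reached for votes with specially chosen signals.

## APPENDIX A: AN INDEPENDENT-SET REDUCTION

Write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$. The following problem is $\mathcal{NP}$-hard for some rational $\gamma>0$ (Berman and Karpinski (1999); Chlebík and Chlebíková (2006)).

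**PROBLEM 2 (GAP-INDEPENDENT-SET)** *Given a 3-regular graph $\Gamma$ on $n$ vertices and an integer $0\le r\le n$, distinguish $\alpha(\Gamma)\ge r$ from $\alpha(\Gamma)\le r-\gamma n$.*

By taking disjoint copies, we may assume that $n$ exceeds any given constant. We identify $\sigma\in\{0,1\}^n$ with a set of vertices, write $e(\sigma)$ for the number of edges inside it, and put $\xi^+=\max(\xi,0)$. If $0\le\omega\le e^{-|\xi|}$, then
$$\max_\sigma\ e^{\xi|\sigma|}\,\omega^{e(\sigma)}=e^{\xi^+\alpha(\Gamma)},\tag{A.1}$$
where $0^0=1$. Indeed, removing an endpoint of an edge inside $\sigma$ never decreases the weight.

We now prove Proposition 3. Let $a$, $b$, $g$ and $M$ be as in Definition 4, and put $\Delta=b-a$.

*Choice of the noise level.* The sequence $g(a+j\Delta)$, $j\in\mathbb Z$, tends to zero in both directions and is positive at $j=0$ and $j=1$. Consider the maximal run of positive terms containing these two, and take the last of its largest terms. The square of this term exceeds the product of its two neighbors, and at least one neighbor is positive. After exchanging the names $a$ and $b$ if necessary, we therefore have a number $x$ for which the values $g_j=g(x-j\Delta)$ satisfy
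$$g_0>0,\qquad g_1>0,\qquad \omega:=g_0g_2/g_1^2<1.$$

*The network.* Each vertex $v$ of $\Gamma$ receives a coin module with terminals $Y_v,\bar Y_v$. Its accuracy is chosen below. For now, consider the ideal values
$$Y_v=a+\sigma_v\Delta,\qquad \bar Y_v=a+(1-\sigma_v)\Delta,\qquad\sigma_v\in\{0,1\}.$$
We add two kinds of *units*. In them, each letter $Z$ denotes the value of a fresh union of $M$ blocks.

An *edge unit* on $uv$ has three readings, with the nominal values
$$Z+Y_u+Y_v=x+2a,\qquad Z'+\bar Y_u=x+a,\qquad Z''+\bar Y_v=x+a.$$
The three noise values then sum to $3x-2\Delta$, whatever $\sigma$ is. Checking the four values of $(\sigma_u,\sigma_v)$ shows that the likelihood of the unit in state $\theta$ is
$$E_\theta\,\omega^{\sigma_u\sigma_v},\qquad E_\theta=e^{\theta(3x-2\Delta)}g_0g_1^2>0.$$

A *vertex unit* on $v$ has one reading, either $Z+Y_v$ or $Z+\bar Y_v$, with nominal value $x+a$. Its likelihood is proportional to $e^{\eta_\theta\sigma_v}$ for the first choice and to $e^{-\eta_\theta\sigma_v}$ for the second, where $\eta_\theta=\log(g_1/g_0)-\theta\Delta$. We have $\eta_0\ne\eta_1$ and $\eta=\eta^+-(-\eta)^+$. So one of the two choices has likelihood
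$$V_\theta\, e^{\xi_\theta\sigma_v},\qquad\text{with }V_\theta>0\text{ and }\xi_1^+\neq\xi_0^+,$$
and we use that choice throughout.

Choose $K$ so that $C=K(\xi_1^+-\xi_0^+)$ satisfies $|C|\gamma\ge10$. Fix $\bar\omega\in(\omega,1)$, and choose $L$ with $\bar\omega^L\le e^{-K|\xi_\theta|}$ for both $\theta$. Place $K$ vertex units on each vertex and $L$ edge units on each edge. There are $(K+3L/2)n$ units, and each coin belongs to $K+3L$ of them.

*Accuracy of the coins.* Let $\varepsilon'=0.1/(K+3L/2)$. Call the likelihood of a unit computed above its *ideal value*. Call the same expression with $\bar\omega$ in place of $\omega$ its *upper value*, and note that upper values are positive.

By continuity, we can choose $O_a$, $O_b$ and a tolerance for the readings, including the readings $Y_v+\bar Y_v$, with the following property. Whenever the coins $Y_v$ of a unit lie in $O_a\cup O_b$, its likelihood is at least $e^{-\varepsilon'}$ times its ideal value and at most $e^{\varepsilon'}$ times its upper value. Here $\sigma_v=1$ means $Y_v\in O_b$. For type (A), the readings are simply held at their nominal values.

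The likelihood of a unit is bounded in both states. So there is a constant $B\geq1$ such that it never exceeds $B$ times the smallest upper value. Choose $\varepsilon>0$ with
$$\tfrac12-\varepsilon\ge e^{-0.8},\qquad 2+2\varepsilon B^{K+3L}\le e^{0.8},$$
and use the coin module given by Definition 4 for $\varepsilon$, $O_a$ and $O_b$. Reduce the tolerance so that the properties in that definition hold.

*The likelihood.* Condition on the readings of the coin modules. The $Y_v$ are then independent in each state. The conditional density $I_\theta$ of the readings of all units is the expectation of the product of their likelihoods. With $A_\theta=K\log V_\theta+\frac32L\log E_\theta$, we claim that
$$\big|\log I_\theta-nA_\theta-K\xi_\theta^+\alpha(\Gamma)\big|\le n.\tag{A.2}$$

For the lower bound, let $\sigma$ be a maximum independent set if $\xi_\theta>0$, and the empty set otherwise. The coins all lie in the neighborhoods prescribed by $\sigma$ with probability at least $e^{-0.8n}$. On this event the product is at least $\exp(nA_\theta+K\xi_\theta^+\alpha(\Gamma)-0.1n)$.

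For the upper bound, classify each coin as lying in $O_a$, in $O_b$, or elsewhere. Let $\sigma$ be the set of coins in $O_b$, and let $j$ be the number that lie elsewhere. A given classification has probability at most $(2\varepsilon)^j$. On it, the product is at most
$$e^{nA_\theta+0.1n}\,B^{(K+3L)j}\;e^{K\xi_\theta|\sigma|}\,\bar\omega^{Le(\sigma)}.$$
By (A.1), the last two factors together are at most $e^{K\xi_\theta^+\alpha(\Gamma)}$. The sum of $(2\varepsilon B^{K+3L})^j$ over all classifications is $(2+2\varepsilon B^{K+3L})^n\le e^{0.8n}$. This proves (A.2).

*The overheads.* Fix a number $x_0$ that is an atom for type (A), and a rational point inside an interval of positive density for type (B). Give the overheads the nominal values obtained when every agent other than a source has log-likelihood ratio $x_0$. The overheads and the log-likelihood ratios of the coin modules contribute a constant times $n$ to (4.1). After a further reduction of the tolerance, the error in this contribution is at most $n$. Hence, for a constant $A$,
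$$\big|\phi_{i,t}-An-C\alpha(\Gamma)\big|\le3n,\qquad |C|\gamma\ge10.\tag{A.3}$$

*Centering.* The function $f$ is positive at some positive number and at some negative number. An adder who watches sufficiently many fresh blocks can therefore contribute a fixed nonzero amount of either sign to (4.1), her overhead included. Add $O(n)$ such adders, so that their total contribution is within $n$ of $-An-C(r-\gamma n/2)$. Their number can be computed from fixed rational approximations of the constants, and a small fixed tolerance suffices for them. Now
$$\big|\phi_{i,t}-C\big(\alpha(\Gamma)-r+\gamma n/2\big)\big|\le4n.$$
Thus $\operatorname{sign}(C)\,\phi_{i,t}\ge n$ if $\alpha(\Gamma)\ge r$, and $\operatorname{sign}(C)\,\phi_{i,t}\le-n$ if $\alpha(\Gamma)\le r-\gamma n$. Since $|\mathcal G|=O(n)$, these are the inequalities of Definition 2.

The readings have positive density throughout the allowed region, by (A.2) and Definition 4. For type (A), the nominal history therefore has positive probability, and its entries are sums of atoms. For type (B), we move each nominal value to a nearby rational number and shrink the tolerance once more.

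The modules, the tolerance and the finitely many nominal values depend only on $Q$. They are built into the reduction, so no computability assumption on $Q$ is needed. The times at which (4.1) holds are those stated in Proposition 3. *Q.E.D.*

## APPENDIX B: A REDUCTION WITH BOUNDED NEIGHBORHOODS

We prove Theorem 2. Let $f(x)=Q(\{x\})$, let $a<b$ be the two smallest atoms, and put $\Delta=b-a$.

We first find $M$ and $x$ such that $g=f^{*M}$ satisfies
$$g(x)>g(x+\Delta)>0.\tag{B.1}$$
Let $\tilde g(x)=e^xg(x)$ be the mass function of a sum of $M$ log-likelihood ratios in state one. Condition on which terms lie in $\{a,b\}$ and on the values of the others. The sum is then a translate of $\Delta$ times a binomial variable, whose success probability is fixed and whose number of trials tends to infinity in probability. Hence $\sum_x|\tilde g(x+\Delta)-\tilde g(x)|\to0$ as $M\to\infty$. If (B.1) failed for every $x$, then wherever $\tilde g(x)>0$, the ratio $\tilde g(x+\Delta)/\tilde g(x)$ would be zero or at least $e^\Delta$. The sum would then be at least $\min(1,e^\Delta-1)$. So (B.1) holds for some $x$ when $M$ is large.

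A *channel* is a path of agents $c_0,\ldots,c_T$ together with pairwise disjoint sets of sources $S_1,\ldots,S_T$, which we call its *slots*. The observer watches $c_0$, and $c_{\tau-1}$ watches $c_\tau$ and $S_\tau$. These agents form a tree rooted at $c_0$. By induction, each of them announces at time $\tau$ the sum of the log-likelihood ratios to depth $\tau$ in her subtree. By time $T+1$, the channel has therefore revealed exactly $\lambda_{c_0}$ and the numbers
$$\lambda_{c_\tau}+\text{value}(S_\tau),\qquad\tau=1,\ldots,T.$$

Create a source with value $Y_v$ for each vertex $v$ of $\Gamma$. Color the edges greedily with five colors so that each color class is a matching. Give each color a channel, with one slot for each of its edges $uv$. The slot contains the sources of $u$ and $v$, and we prescribe the revealed number $2a+b$. Three atoms have this sum only if one is $b$ and the other two are $a$. Hence $Y_v=a+\sigma_v\Delta$ for an independent set $\sigma$. Every independent set is possible, and it determines the signals of the path agents in these slots. Among them and the vertex sources, the number of values equal to $b$ is
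$$|\sigma|+(3n/2-3|\sigma|)=3n/2-2|\sigma|.$$

Add $K$ more channels, each with one slot for every vertex $v$. This slot contains the source of $v$ and $M-1$ fresh sources, and we prescribe the revealed number $a+x+\Delta$. Give the observer and every agent $c_0$ the log-likelihood ratio $a$. Up to a positive factor independent of $\Gamma$, the probability of this history in state $\theta$ is
$$e^{nA_\theta}\sum_{\sigma\text{ independent}}e^{\xi_\theta|\sigma|},\qquad \xi_\theta=K\log\frac{g(x)}{g(x+\Delta)}-2\log\frac{f(b)}{f(a)}-\theta(K+2)\Delta,$$
for constants $A_\theta$. The sum lies between $e^{\xi_\theta^+\alpha(\Gamma)}$ and $2^n$ times that number. By (B.1), for large $K$ we have $\xi_0^+-\xi_1^+=\min(\xi_0,(K+2)\Delta)$, and this tends to infinity with $K$. A large fixed $K$ thus gives (A.3) with $C=\xi_1^+-\xi_0^+$.

Center the belief as in Appendix A, using one more channel of length $O(n)$. Its slots are empty, and its path agents all receive a fixed atom of the required sign. The observer has $K+6$ neighbors, every path agent watches at most $M+2$ others, and nobody is watched by more than $K+3$ others. Both the size of the network and the time are $O(n)$. *Q.E.D.*

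## APPENDIX C: A REDUCTION FOR VOTES

We prove Theorem 3. In state $\theta$, a source votes one with probability $\pi_\theta=Q_\theta((0,\infty))$, where $0<\pi_0<\pi_1<1$. Her two possible votes have log-likelihood ratios $\ell_0<0<\ell_1$. Put $\Delta=\ell_1-\ell_0$. Since $e^{\ell_0}$ is the mean of $e^\lambda$ under $Q$ given $\lambda\le0$, the interval $[\ell_0,0]$ has positive mass in both states.

Choose integers $k_0,k_1\ge0$ such that
$$\tau:=-k_0\ell_0-(k_1+2)\ell_1\in[-\Delta,\ell_0).$$
This is possible because the interval has length $\ell_1$: take $k_0$ large, and then increase $k_1$ until $\tau$ first falls below $\ell_0$.

A *gate* on two sources is an agent who watches them and $k_0+k_1$ fresh sources. The observer watches the gate and the fresh sources. We prescribe that $k_0$ of the fresh sources vote zero, that $k_1$ vote one, and that the gate votes zero at both times zero and one.

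Suppose that $s$ of the two original sources vote one and that the gate's own log-likelihood ratio is $\lambda$. Her log-odds at time one are $\lambda-\tau-(2-s)\Delta$. Her prescribed votes therefore mean $\lambda\le0$ if $s\le1$, and $\lambda\le\tau$ if $s=2$. Apart from a positive constant, the gate multiplies the likelihood by
$$\omega_\theta=\frac{Q_\theta((-\infty,\tau])}{Q_\theta((-\infty,0])}<1$$
when $s=2$, and by one otherwise.

Represent each vertex of $\Gamma$ by $K$ sources. For each edge $uv$, place $L$ gates on every pair consisting of a source of $u$ and a source of $v$. Let $\sigma$ be the set of vertices with at least one source voting one. Before the gates are taken into account, $\sigma$ has probability
$$(1-\pi_\theta)^{Kn}\zeta_\theta^{|\sigma|},\qquad\zeta_\theta=(1-\pi_\theta)^{-K}-1.$$
The gates contribute a factor of one if $\sigma$ is independent, and at most $\omega_\theta^{Le(\sigma)}$ in general.

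We have $\zeta_1/\zeta_0\ge\big((1-\pi_0)/(1-\pi_1)\big)^K$. So we can choose $K$ for which $\zeta_0\ge1$ and $C=\log(\zeta_1/\zeta_0)\ge10/\gamma$. Then choose $L$ with $\omega_\theta^L\zeta_\theta\le1$ for both $\theta$. By (A.1), the log-probability of the prescribed votes lies between $nA_\theta+\alpha(\Gamma)\log\zeta_\theta$ and that number plus $n\log2$, for constants $A_\theta$. Since $\lambda_i$ is bounded, (A.3) holds at time two for large $n$. Centering with $O(n)$ further sources, watched directly by the observer, completes the reduction. *Q.E.D.*

## REFERENCES

APPLEGATE, D. AND R. KANNAN (1991): "Sampling and integration of near log-concave functions," in *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 156–163.

AUMANN, R. J. (1976): "Agreeing to disagree," *The Annals of Statistics*, 4, 1236–1239.

BERMAN, P. AND M. KARPINSKI (1999): "On some tighter inapproximability results," in *Proceedings of the 26th International Colloquium on Automata, Languages and Programming*, 200–209.

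CHLEBÍK, M. AND J. CHLEBÍKOVÁ (2006): "Complexity of approximating bounded variants of optimization problems," *Theoretical Computer Science*, 354, 320–338.

COOPER, G. F. (1990): "The computational complexity of probabilistic inference using Bayesian belief networks," *Artificial Intelligence*, 42, 393–405.

DAGUM, P. AND M. LUBY (1993): "Approximating probabilistic inference in Bayesian belief networks is NP-hard," *Artificial Intelligence*, 60, 141–153.

DEMARZO, P. M., D. VAYANOS, AND J. ZWIEBEL (2003): "Persuasion bias, social influence, and unidimensional opinions," *The Quarterly Journal of Economics*, 118, 909–968.

GALE, D. AND S. KARIV (2003): "Bayesian learning in social networks," *Games and Economic Behavior*, 45, 329–346.

GEANAKOPLOS, J. D. AND H. M. POLEMARCHAKIS (1982): "We can't disagree forever," *Journal of Economic Theory*, 28, 192–200.

GUPTA, S., A. JALAL, A. PARULEKAR, E. PRICE, AND Z. XUN (2024): "Diffusion posterior sampling is computationally intractable," arXiv:2402.12727.

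HĄZŁA, J., A. JADBABAIE, E. MOSSEL, AND M. A. RAHIMIAN (2019): "Reasoning in Bayesian opinion exchange networks is PSPACE-hard," in *Conference on Learning Theory*; arXiv:1809.01077.

——— (2021): "Bayesian decision making in groups is hard," *Operations Research*, 69, 632–654; arXiv:1705.04770.

JADBABAIE, A., E. MOSSEL, AND M. A. RAHIMIAN (2017): "Bayesian group decisions: Algorithms and complexity," Preprint.

KAGAN, A. M., YU. V. LINNIK, AND C. R. RAO (1973): *Characterization Problems in Mathematical Statistics*, Wiley.

KANORIA, Y. AND O. TAMUZ (2013): "Tractable Bayesian social learning on trees," *IEEE Journal on Selected Areas in Communications*, 31, 756–765.

KOTLARSKI, I. (1967): "On characterizing the gamma and the normal distribution," *Pacific Journal of Mathematics*, 20, 69–76.

LIU, Y. (2026): "On the complexity of Bayesian signal processing," arXiv:2608.29840.

MOSSEL, E., N. OLSMAN, AND O. TAMUZ (2016): "Efficient Bayesian learning in social networks with Gaussian estimators," in *54th Allerton Conference on Communication, Control, and Computing*; arXiv:1002.0747.

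MOSSEL, E. AND O. TAMUZ (2010): "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747v2.

——— (2013): "Making consensus tractable," *ACM Transactions on Economics and Computation*, 1, 20.

SINCLAIR, A. (1993): *Algorithms for Random Generation and Counting: A Markov Chain Approach*, Birkhäuser.
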